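# Learning-based Robust Optimization with Fewer Samples than Constraints: Procedures and Minimax Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning-based robust optimization certifies feasibility for a chance-constrained program from a dimension-free number of observations, but it does not bound the cost of the certified solution. We determine how conservative such a solution must be. Consider $l$ joint linear constraints with tolerance $\epsilon$, each involving at most $r$ uncertain quantities, under an unknown log-concave distribution. With $n\gtrsim r+\log^2 l$ observations, the minimax conservativeness factor is of order $1+\log(l/\epsilon)/\log(n/r)$. If $n=(l/\epsilon)^\alpha$ with $0<\alpha\le1$ and $r=n^{o(1)}$, it converges to exactly $1/\alpha$. Thus any positive power of the number of constraints is enough data for constant-factor optimality, and nothing smaller is. The factor is attained while retaining distribution-free feasibility. For right-hand-side uncertainty and for packing problems, it is attained up to an explicit constant by linear programming. For nonnegative data the same limit holds for mixtures and for heavy-tailed families such as the multivariate $t$.

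## 1. Introduction

Large planning models often contain many more uncertain constraints than there are records from which to learn their joint behavior. This paper asks how good a decision can be in that situation if it must be feasible with high confidence.

We consider the joint chance-constrained program (CCP)

$$\text{minimize } f(x)\quad\text{subject to}\quad x\in\mathcal X,\quad P\big(a_j(x)'\xi\le b_j(x),\ j=1,\dots,l\big)\ge1-\epsilon,\tag{1}$$

where $\mathcal X\subset\mathbb R^d$ and the distribution $P$ of $\xi\in\mathbb R^m$ is seen only through i.i.d. data. Each $a_j(x)$ lies in a known subspace $E_j$ of dimension at most $r$, which we call the *row rank*. Right-hand-side uncertainty has $r=1$. In a sparse linear program, $r$ is the largest number of uncertain coefficients in a row. We place no convexity or size restrictions on $\mathcal X,f,a_j,b_j,d$ or $m$, and the rows may be dependent.

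Hong, Huang and Lam (2021) approximate (1) by robust optimization (RO). They learn the shape of an uncertainty set from one part of the data and calibrate its size on another. About $\log(1/\delta)/\epsilon$ calibration points give feasibility with confidence $1-\delta$, in any dimension. They also propose a reconstruction step that improves the objective in their experiments. They leave open how far from optimal the solution is, and how close any procedure could come with so few observations.

To measure this, let $\mu=E\xi$ and let $v_\lambda(\epsilon)$ be the optimal value of (1) when $\xi$ is replaced by $\mu+\lambda(\xi-\mu)$. A feasible solution has *conservativeness factor* $\lambda$ if its cost is at most $v_\lambda((1-\eta)\epsilon)$, where $\eta>0$ is an arbitrarily small fixed allowance. Measuring conservativeness by noise amplitude follows Nemirovski and Shapiro (2006). In covering and packing problems, $\lambda$ bounds the usual approximation ratio.

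Our main contribution is to determine the best factor $\Lambda$ attainable from $n$ observations, uniformly over log-concave distributions:

$$\Lambda\asymp1+\frac{\log(l/\epsilon)}{\log(n/r)},\qquad\text{and}\qquad \Lambda\to\frac1\alpha\ \text{ when } l\to\infty,\ n=(l/\epsilon)^\alpha,\ r=n^{o(1)} .$$

For example, in a covering problem with $l$ dependent demands and fixed $\epsilon$, $\sqrt l$ observations give a $(2+o(1))$-approximation, and no procedure does better.

In this regime a solution that satisfies every observation can fail with probability near one. We show that the overfitting can nevertheless be repaired at bounded cost. The data do control every subsystem of roughly $n\epsilon/r$ rows. One such subsystem has the property that, conditional on satisfying it, each remaining row fails with probability roughly $r/n$. Conditioning on a polyhedron preserves log-concavity, so multiplying the safety margins by $\lambda$ raises these conditional probabilities to the power $\lambda$. A Bonferroni bound is applied only after this step.

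Our results relate to several sampling methods. Scenario generation needs order $d/\epsilon$ observations (Campi and Garatti 2008). The cost guarantees for sample average approximation (SAA) and for sampling-and-discarding also need a sample size at least linear in a dimension (Luedtke and Ahmed 2008, Campi and Garatti 2011). FAST (Carè et al. 2014) reduces the requirement for feasibility but gives no a priori approximation ratio. Schildbach et al. (2013) exploit low rank in separate chance constraints, which for a joint constraint requires splitting the tolerance. Among recent conformal methods, Chen et al. (2026) bound the suboptimality of learned polyhedral sets, with a bound that is informative once $n$ exceeds their VC dimension. We know of no earlier constant-factor guarantee from a sublinear sample for dependent, nonparametric data.

Inflating the samples is an idea of Nemirovski and Shapiro (2006). Related scalings are studied by Deo and Murthy (2025) and Choi et al. (2024, 2026). That work uses scaling to reduce the dependence on $1/\epsilon$, whereas we use it to reduce the dependence on dimension. Representing a polyhedron by a few facets is studied for Gaussian measure by De et al. (2024), using different methods. Our Lemma 1 combines two classical devices: greedy coverage and the interpolation argument of Borell (1974).

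Section 2 gives the procedure and its minimax optimality. Section 3 gives linear programming constructions and treats mixtures and heavy tails. Section 4 compares methods on two examples and summarizes the limitations. The Appendix contains the remaining proofs and the existing results we use.

## 2. Framework and Statistical Implications

Throughout, $\epsilon,\delta\in(0,1/10]$ and $\eta\in(0,1/2]$. The violation probability of $x$ is

$$V(x)=P\big(a_j(x)'\xi>b_j(x)\text{ for some }j\big).$$

We assume that feasible programs attain their optima and that solutions are selected measurably. An infeasible program returns no solution and has cost $+\infty$.

A distribution is log-concave if it has a log-concave density on an affine subspace. For convex sets $A,B$ and $t\in(0,1)$, it then satisfies (Prékopa 1973)

$$P(tA+(1-t)B)\ge P(A)^tP(B)^{1-t}.\tag{2}$$

Two problem classes give the conservativeness factor a direct meaning.

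1. A *covering problem* minimizes a linear cost over a convex cone, with rows $u_j'\xi\le b_j'x$ and $u_j'\xi\ge0$. If $x$ is feasible, then $\lambda x$ is feasible under inflation $\lambda\ge1$. Hence $v_\lambda\le\lambda v_1$.
2. A *packing problem* maximizes a linear profit over a convex set containing $0$, with rows $a_j(x)'\xi\le1$, where $a_j$ is linear and $a_j(x)'\xi\ge0$. If $x$ is feasible, then $x/\lambda$ is feasible under inflation $\lambda\ge1$. Hence inflation loses at most a factor $\lambda$ in profit.

### 2.1 Learning Uncertainty Sets from Inflated Data

Split the data into $D_1=\{\xi_1,\dots,\xi_n\}$ and a set $D_2$ of size $n_2$. Let $P_n$ and $\hat\mu$ be the empirical distribution and mean of $D_1$. Define

$$\kappa=r+\log\frac{12l}{\delta},\qquad\gamma=\frac{8\kappa}{n}\log\frac{2en}{\kappa},\qquad\theta=C_0\sqrt{\frac\kappa n},$$

where $C_0\ge1$ is the absolute constant in Lemma 2. We assume

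$$\gamma\le\eta^2/400,\qquad\theta\le1/30.\tag{3}$$

This holds once $n\ge C\kappa\eta^{-2}\log(2/\eta)$ for an absolute constant $C$. Set

$$p=\max\{\epsilon,16\gamma/\eta^2\}\le\tfrac1{10},\qquad p_0=(1-\tfrac{3\eta}4)p,\qquad p_1=(1-\tfrac\eta2)p,\qquad k=\Big\lfloor\frac{\eta^2p}{16\gamma}\Big\rfloor\ge1,$$

and

$$\lambda=\max\left\{1,\ \frac{\log(l/(\eta\epsilon))}{\log(\eta^2/(192\gamma))}\right\}.\tag{4}$$

For fixed $\epsilon$ and large $n/\kappa$ we simply have $p=\epsilon$.

**Phase 1: Shape learning.** Let $\hat x_0$ solve the SAA with inflated observations,

$$\text{minimize } f(x)\ \text{ subject to }\ x\in\mathcal X,\quad P_n\Big(a_j(x)'\big(\hat\mu+\lambda(\xi-\hat\mu)\big)\le b_j(x)\ \ \forall j\Big)\ge1-p_0.\tag{5}$$

For any positive weights $\omega_j$ computed from $D_1$, put

$$t(\xi)=\max_j\frac{a_j(\hat x_0)'\xi-b_j(\hat x_0)}{\omega_j}.$$

**Phase 2: Size calibration.** Let $i^*=\min\{i:\Pr(\mathrm{Bin}(n_2,1-\epsilon)\ge i)\le\delta\}$. Let $s$ be the $i^*$-th smallest value of $t$ on $D_2$, and put $\mathcal U=\{\xi:t(\xi)\le s\}$. Return a solution $\hat x$ of

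$$\text{minimize } f(x)\ \text{ subject to }\ x\in\mathcal X,\quad a_j(x)'\xi\le b_j(x)\quad\forall j,\ \forall\xi\in\mathcal U.\tag{6}$$

Phase 2 is the reconstruction step of Hong, Huang and Lam (2021). Its role here is to preserve feasibility when log-concavity fails.

### 2.2 Feasibility and Optimality Guarantees

The following lemma passes from small subsystems to the whole system.

**Lemma 1 (Bonferroni bound after conditioning).** *Let $P$ be log-concave, $\nu,u_1,\dots,u_l\in\mathbb R^m$, and $s_1,\dots,s_l\in\mathbb R$. Write $A_j(t)=\{\xi:u_j'(\xi-\nu)>ts_j\}$. Suppose that $P(u_j'(\xi-\nu)\ge0)\ge1/3$ for every $j$, and that for some integer $k\ge1$,*

$$P\Big(\bigcup_{j\in J}A_j(1)\Big)\le\bar p\le\frac16\qquad\text{whenever }|J|\le k.$$

*Then, for every $\lambda\ge1$,*

$$P\Big(\bigcup_{j=1}^lA_j(\lambda)\Big)\le\bar p\,\mathbf 1\{k>1\}+\frac l6\Big(\frac{6\bar p}k\Big)^\lambda.\tag{7}$$

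*Proof of Lemma 1.* Choose $k$ of the sets $A_j(1)$ in turn, allowing repetition, each time maximizing the probability newly covered. The $k$ increments are nonincreasing and sum to at most $\bar p$. The last increment is therefore at most $\bar p/k$.

Let $K$ be the complement of the union of the first $k-1$ chosen sets. It is convex, and

$$P(K^c)\le\bar p\,\mathbf 1\{k>1\},\qquad P(K\cap A_j(1))\le\bar p/k\quad\text{for every }j.\tag{8}$$

The set $B_j=K\cap\{u_j'(\xi-\nu)\ge0\}$ has probability at least $1/6$. By convexity of $K$,

$$\tfrac1\lambda\big(K\cap A_j(\lambda)\big)+\big(1-\tfrac1\lambda\big)B_j\subset K\cap A_j(1).$$

Hence (2) gives $P(K\cap A_j(\lambda))\le6^{\lambda-1}(\bar p/k)^\lambda$. Sum over $j$ and add $P(K^c)$. ∎

The set $K$ is chosen using the true distribution and appears only in the analysis. We also need two standard sampling estimates, proved in Appendix EC.1. Write $\sigma(u)$ for the standard deviation of $u'\xi$.

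**Lemma 2.** *Assume (3).*

1. *For every $P$, with probability at least $1-\delta/3$,*
$$P(A)\le P_n(A)+\sqrt{k\gamma P(A)}\tag{9}$$
*for all unions $A$ of at most $k$ sets $\{u'\xi>s\}$ with $u\in\bigcup_jE_j$ and $s\in\mathbb R$.*
2. *For log-concave $P$, with probability at least $1-\delta/3$, every $u\in\bigcup_jE_j$ satisfies*
$$|u'(\hat\mu-\mu)|\le\theta\sigma(u)\qquad\text{and}\qquad P\big(u'(\xi-\hat\mu)\ge0\big)\ge1/3.$$

Our parameters have two consequences that we use repeatedly. First, for $y\ge0$,

$$y\le p_0+\sqrt{k\gamma y}\quad\Longrightarrow\quad y\le p_1.\tag{10}$$

Indeed, $(y-p_0)/\sqrt y$ is increasing, and for $y>p_1$ it exceeds $\eta\sqrt p/4\ge\sqrt{k\gamma}$.

Second, $p/k\le32\gamma/\eta^2$, and $k>1$ forces $p=\epsilon$. Thus (4) gives

$$p_1\mathbf 1\{k>1\}+\frac l6\Big(\frac{6p_1}k\Big)^\lambda\le\Big(1-\frac\eta2\Big)\epsilon+\frac{\eta\epsilon}6=\Big(1-\frac\eta3\Big)\epsilon.\tag{11}$$

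**Theorem 1 (Finite-sample feasibility and optimality).** *Assume (3) and $n_2\ge72\log(1/\delta)/(\eta^2\epsilon)$. Put $\bar\lambda=(1+4\theta)\lambda$.*

1. *For every distribution $P$, with probability at least $1-\delta$, all feasible solutions of (6) are feasible for (1).*
2. *For log-concave $P$, with probability at least $1-\delta$ over $D_1$, all feasible solutions $x$ of (5) satisfy $V(x)\le(1-\eta/3)\epsilon$, and*
$$f(\hat x_0)\le v_{\bar\lambda}((1-\eta)\epsilon).$$
3. *For log-concave $P$, with probability at least $1-2\delta$, we have $f(\hat x)\le v_{\bar\lambda}((1-\eta)\epsilon)$.*

*Proof of Theorem 1.* **Part 1.** This is the order-statistic argument of Hong, Huang and Lam, which does not need continuity. Condition on $D_1$ and let $q=\inf\{y:P(t(\xi)\le y)\ge1-\epsilon\}$. If $P(\mathcal U)<1-\epsilon$, then at least $i^*$ calibration scores lie below $q$. Each does so with probability at most $1-\epsilon$, so this event has probability at most $\delta$.

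**Part 2, feasibility.** Work on both events of Lemma 2, and let $x$ be feasible for (5). In Lemma 1 take

$$\nu=\hat\mu,\qquad u_j=a_j(x),\qquad s_j=(b_j(x)-u_j'\hat\mu)/\lambda.$$

The constraint in (5) says that $P_n(\bigcup_jA_j(1))\le p_0$. By (9) and (10), every union of at most $k$ of these sets has probability at most $p_1$. Since $V(x)=P(\bigcup_jA_j(\lambda))$, the claim follows from (7) and (11).

**Part 2, cost.** We may assume the benchmark is finite. Let $x^\circ$ attain it, and write

$$u_j=a_j(x^\circ),\qquad h_j=b_j(x^\circ)-u_j'\mu,\qquad G=\{\xi:\bar\lambda u_j'(\xi-\mu)\le h_j\ \forall j\}.$$

Then $P(G^c)\le(1-\eta)p$. By the Chernoff bound (F4) in Appendix EC.3, $P_n(G^c)\le p_0$ except with probability

$$\exp(-n\eta^2p/32)\le\exp(-n\gamma/2)\le\delta/3.$$

By (F1), $P(u_j'(\xi-\mu)\ge\sigma(u_j)/4)\ge1/e-1/4>\epsilon$. Feasibility of $x^\circ$ therefore requires $h_j\ge\bar\lambda\sigma(u_j)/4$. For $\xi\in G$ it follows that

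$$\begin{aligned}u_j'\big(\hat\mu+\lambda(\xi-\hat\mu)\big)-u_j'\mu&=\lambda u_j'(\xi-\mu)-(\lambda-1)u_j'(\hat\mu-\mu)\\&\le\lambda h_j/\bar\lambda+\lambda\theta\sigma(u_j)\le h_j.\end{aligned}\tag{12}$$

So $x^\circ$ is feasible for (5), and $f(\hat x_0)\le f(x^\circ)$.

**Part 3.** Condition on a realization of $D_1$ for which Part 2 holds. Let $N$ count the positive calibration scores. Since $V(\hat x_0)\le(1-\eta/3)\epsilon$, (F4) bounds both

$$\Pr\big(N>(1-\eta/6)\epsilon n_2\big)\quad\text{and}\quad\Pr\big(\mathrm{Bin}(n_2,\epsilon)\le(1-\eta/6)\epsilon n_2\big)$$

by $\exp(-n_2\eta^2\epsilon/72)\le\delta$. Outside the first event, the second bound gives $i^*\le n_2-N$, and hence $s\le0$. Then $\hat x_0$ is feasible for (6), so $f(\hat x)\le f(\hat x_0)$. ∎

### 2.3 The Sharp Sample Size Requirement

Fix $\eta$ and $\delta$. A possibly randomized procedure *attains factor $L\ge1$* on a program if, for every log-concave $P$ with $v_L((1-\eta)\epsilon)<\infty$, it returns with probability at least $1-\delta$ a point $x\in\mathcal X$ such that

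$$V(x)\le\epsilon\qquad\text{and}\qquad f(x)\le v_L((1-\eta)\epsilon).$$

Let $\Lambda(n,l,r,\epsilon)$ be the infimum of those $L$ that can be attained from $n$ observations on every program with $l$ rows and row rank at most $r$. The competing procedures have unlimited computation and need not be valid outside the log-concave class.

**Theorem 2 (Minimax conservativeness).**

1. *There are constants $c,C>0$, depending only on $\eta$ and $\delta$, such that for all $n\ge C(r+\log^2l)$,*
$$c\left(1+\frac{\log(l/\epsilon)}{\log(n/r)}\right)\le\Lambda(n,l,r,\epsilon)\le C\left(1+\frac{\log(l/\epsilon)}{\log(n/r)}\right).$$
2. *Suppose $l\to\infty$, $\log n/\log(l/\epsilon)\to\alpha\in(0,1]$ and $\log r=o(\log n)$, where $\epsilon$ may vary with $l$. Then*
$$\Lambda(n,l,r,\epsilon)\to1/\alpha.$$

Phase 1 attains both upper bounds. For fixed $\epsilon$, Phase 2 adds only a bounded number of observations, so distribution-free feasibility does not change the limit.

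The lower bounds rest on two constructions, proved in Appendix EC.1. The first hides which rows have long tails.

**Proposition 1.** *Consider minimizing $\sum_jx_j$ over $x\in\mathbb R_+^l$ subject to $P(\xi_j\le x_j\ \forall j)\ge1-\epsilon$. Suppose a procedure uses $n$ observations and, for every log-concave product distribution on $\mathbb R_+^l$, returns with probability at least $9/10$ a feasible solution of cost at most $Lv_1(\epsilon/2)$.*

1. *If $l=1$, then $L\ge\log(1/\epsilon)/\log(2n)$.*
2. *For every $\pi\in(0,1/2]$ with $\pi^2l\ge64$,*
$$L\ge\frac{(1-\pi)\log\big(\pi^2l/(8\epsilon)\big)}{\log(2n)+2\pi\log(2l/\epsilon)}.$$

The second hides a favorable direction within each row.

**Proposition 2.** *If $n\ge r\ge200$, then*

$$\Lambda(n,l,r,\epsilon)\ge\frac{\log(l/\epsilon)}{36\log(3000n/r)}.$$

*Proof of Theorem 2.* **Upper bounds.** Theorem 1 gives $\Lambda\le\bar\lambda$.

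In Part 1, $\kappa$ is at most a constant times $r+\log l$, so $n/\kappa$ is at least a constant times $\sqrt{n/r}$. For $C$ large enough, (3) holds and $\eta^2/(192\gamma)\ge(n/r)^{1/8}$. The bound follows from (4).

In Part 2, $\kappa=n^{o(1)}$. Hence $\theta\to0$ and $\log(1/\gamma)\sim\log n$, so $\bar\lambda\to1/\alpha$.

**Lower bounds.** The program in Proposition 1 is a covering problem, so $v_L((1-\eta)\epsilon)\le Lv_1(\epsilon/2)$. Its bounds therefore apply to $\Lambda$. Taking $\pi=1/\log l$ gives $\liminf\Lambda\ge1/\alpha$ in Part 2.

Next, for all $n,l,r$ and an absolute constant $c'>0$,

$$\Lambda(n,l,r,\epsilon)\ge c'\,\frac{\log(l/\epsilon)}{\log(2n)}.\tag{13}$$

If $l\ge\max\{1/\epsilon,64^2\}$, this follows by taking $\pi=l^{-1/4}$. The numerator is then at least $\frac18\log(l/\epsilon)$, and $\pi\log(2l/\epsilon)$ is bounded. Otherwise $\log(l/\epsilon)=O(\log(1/\epsilon))$, and we use the case $l=1$ with vacuous rows added.

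The lower bound in Part 1 now follows from $\Lambda\ge1$, together with (13) when $r<200$ and Proposition 2 when $r\ge200$. ∎

By (13), no sample size $l^{o(1)}$ gives a bounded factor. In particular, the dimension-free guarantee for feasibility has no dimension-free counterpart for optimality.

## 3. Constructing Uncertainty Sets: Tractability and Robustness

Problem (5) involves choosing which observations to discard. We now remove this choice for two classes of problems, and then relax log-concavity. Each construction produces an $\hat x_0$ with $V(\hat x_0)\le(1-\eta/3)\epsilon$, so Phase 2 applies exactly as in Theorem 1. Since $\mathcal U$ is a polyhedron, (6) has the usual linear robust counterpart when $a_j$ and $b_j$ are affine. The proofs are in Appendix EC.2.

### 3.1 Linear Programming Constructions

Suppose first that the rows are $u_j'\xi\le b_j(x)$ with fixed $u_j$. Let $\zeta_{ij}=(u_j'(\xi_i-\hat\mu))_+$. For $z\in[0,1]^n$, with the convention $\max\emptyset=0$, define

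$$H_j(z)=\int_0^1\max\{\zeta_{ij}:z_i>t\}\,dt=\int_0^\infty\max\{z_i:\zeta_{ij}>y\}\,dy.$$

Both integrals equal the area of $\bigcup_i[0,z_i)\times[0,\zeta_{ij})$. The second shows that $H_j$ is convex and piecewise linear. After sorting the $\zeta_{ij}$, its epigraph can be written with $O(n)$ auxiliary variables and inequalities. Replace (5) by

$$\begin{aligned}\text{minimize }\ &f(x)\\\text{subject to }\ &x\in\mathcal X,\quad z\in[0,1]^n,\quad\textstyle\sum_iz_i\ge(1-p_0)n,\\&u_j'\hat\mu+\frac\lambda{1-p}H_j(z)\le b_j(x),\quad j=1,\dots,l.\end{aligned}\tag{14}$$

This is an inflated continuous relaxation of the type introduced by Luedtke et al. (2010). Xie and Ahmed (2020) scale covering relaxations and lose a factor in both tolerance and cost. Here log-concavity removes the loss in tolerance.

**Theorem 3 (Right-hand-side uncertainty).** *Part 2 of Theorem 1 holds with (14) in place of (5) and $\bar\lambda/(1-p)$ in place of $\bar\lambda$.*

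For affine $f,b_j$ and polyhedral $\mathcal X$, problem (14) is a linear program with $O(nl)$ additional variables and constraints. At fixed $\epsilon$, its factor in the regime of Theorem 2 tends to $1/(\alpha(1-\epsilon))$. For $\epsilon=0.05$, this is within $5.3\%$ of the minimax limit.

For a packing problem with profit $c'x$, let $T(x,\xi)=\max_ja_j(x)'\xi$ and $\beta=2/\log((1-\epsilon)/\epsilon)$. Let $\tilde x$ solve

$$\text{maximize } c'x\ \text{ subject to }\ x\in\mathcal X,\quad\frac1n\sum_{i=1}^n\big(T(x,\xi_i)-1\big)_+\le\beta p_0.\tag{15}$$

This is a standard expected-shortfall constraint, and (15) is a linear program when $\mathcal X$ is polyhedral.

**Theorem 4 (Packing problems).** *Assume (3), let $P$ be log-concave, and put $\hat x_0=\tilde x/((1+\beta)\lambda)$. With probability at least $1-\delta$, we have $V(\hat x_0)\le(1-\eta/3)\epsilon$, and the profit of $\hat x_0$ is at least $1/((1+\beta)\lambda)$ times the optimal profit at tolerance $(1-\eta)\epsilon$.*

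### 3.2 Mixtures and Heavy Tails

Let $\mathcal C$ be the class of densities $W^{-(m+1)}$ with $W:\mathbb R^m\to(0,\infty]$ convex. It contains all log-concave densities and all multivariate $t$ densities with at least one degree of freedom. It is closed under conditioning on convex sets of positive probability. Its members need not have a mean, so we inflate about the origin. Put

$$\rho=\frac{\eta\epsilon}{36},\qquad q=\frac{32\gamma}{\eta^2},\qquad\chi=1+\frac1{\log n},\qquad N=M\left\lceil\frac{2\log(1/\rho)}{\log\chi}\right\rceil.$$

**Theorem 5 (Mixtures and heavy tails).** *Suppose $a_j(x)'\xi\ge0$ for all $j$, all $x\in\mathcal X$ and all $\xi$ in a set $S$. Let $P$ be within total variation distance $\rho$ of a mixture of at most $M$ members of $\mathcal C$ supported on $S$. Assume (3) and $Nq<\rho$. Solve (5) with $\hat\mu$ replaced by $0$ and $\lambda$ replaced by*

$$\lambda_M=\chi\max\left\{1,\ \frac{\log l}{\log(\rho/(Nq))}\right\}.$$

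*Then, with probability at least $1-\delta$, we have $V(\hat x_0)\le(1-\eta/3)\epsilon$, and $f(\hat x_0)$ is at most the optimal value of (1) with uncertainty $\lambda_M\xi$ and tolerance $(1-\eta)\epsilon$.*

For covering and packing problems this is an approximation ratio of $\lambda_M$. If $\epsilon$ is fixed, $n=l^{\alpha+o(1)}$ and $Mr=n^{o(1)}$, then $\lambda_M\to1/\alpha$. Proposition 1 shows that this limit is again sharp. No clustering or tail estimation is needed.

In a covering problem, this $\hat x_0$ is a multiple of the ordinary SAA solution. With weights $\omega_j=b_j'\hat x_0$, the calibrated set $\mathcal U$ does not depend on that multiple. Thus SAA at a slightly reduced tolerance, followed by reconstruction, attains the minimax limit without knowing $M$ or $\lambda_M$.

## 4. Analytical Examples

Both examples use the covering problem of Proposition 1, with fixed $\epsilon$ and $n=\lceil l^\alpha\rceil$ for a fixed $\alpha\in(0,1)$.

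### 4.1 Test Case 1: Equal Marginals with Unequal Dependence

Let the first $l_0=\lceil l/\log l\rceil$ coordinates be independent standard exponentials. Let all other coordinates equal one further independent exponential. This distribution is log-concave, and

$$v_1(\epsilon/2)\le l\log(4/\epsilon)+l_0\log(4l/\epsilon)=O(l).$$

The linear program (14) therefore gives a feasible solution of cost $O(l)$ with confidence $1-\delta$. Three standard alternatives do not.

1. A feasible solution with equal coordinates must protect $l_0$ independent exponentials, so it costs at least $(1-o(1))l\log l$. An equal Bonferroni split produces such a solution. So do jointly calibrated intervals standardized by the exact means and variances.
2. A solution satisfying every observation must exceed the maximum of $n$ exponentials in $l-l_0$ coordinates. With high probability it costs at least $(\alpha-o(1))l\log l$.
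3. Scenario and SAA solutions without inflation lie below the coordinatewise sample maxima. Their expected probability of satisfying a new observation is at most $(n/(n+1))^{l_0}$, which tends to $0$.

### 4.2 Test Case 2: Multivariate $t$ Demands

Let $\xi$ consist of the absolute values of a spherical $t$ vector with a fixed number $\nu\ge1$ of degrees of freedom. Its density lies in $\mathcal C$. The coordinates are absolute Gaussians multiplied by one common random scale, so the optimal cost is $O(l\sqrt{\log l})$. Theorem 5 attains the optimum at tolerance $(1-\eta)\epsilon$ up to a factor $1/\alpha+o(1)$. An equal Bonferroni split costs order $l^{1+1/\nu}$, even when the distribution is known.

### 4.3 Summary and Limitations

The order of the minimax factor is determined for every row rank, but its exact constant only for $r=n^{o(1)}$. Outside the classes in Section 3.1, Phase 1 remains combinatorial. Theorem 5 requires nonnegative rows, and it does not cover independent heavy-tailed or log-normal coordinates. Some restriction on the distribution is unavoidable: without one, the approximation ratio can be of order at least $\sqrt{l/n}$ (Appendix EC.1). We have not optimized the finite-sample constants, and convergence to $1/\alpha$ can be slow.

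# Appendix

## EC.1. Missing Proofs in Section 2

*Proof of Lemma 2.* **Part 1.** For each $j$, the sets $\{u'\xi>s\}$ with $u\in E_j$ have VC dimension at most $r+1$, and $r+1\le\kappa\le n$. By Sauer's lemma, the unions in the statement induce at most

$$\big[l(2en/\kappa)^\kappa\big]^k$$

patterns on $2n$ points. The logarithm of this number, plus $\log(12/\delta)$, is at most $2k\kappa\log(2en/\kappa)=nk\gamma/4$. Apply (F3) with failure probability $\delta/3$.

**Part 2.** The function $\sigma$ is a Euclidean seminorm on $E_j$, and $u'(\hat\mu-\mu)$ vanishes almost surely on its kernel. Modulo the kernel, take a $1/2$-net of the unit sphere with at most $5^r$ points. By (F1) and Bernstein's inequality (Vershynin 2018, Section 2.8), each net point satisfies

$$\Pr\big(|u'(\hat\mu-\mu)|>\theta/2\big)\le2e^{-cn\theta^2}$$

for an absolute constant $c>0$. For $C_0$ large enough, the union bound over all $l$ nets is at most $\delta/3$. Passing from a net to the sphere loses a factor of two, which proves the first inequality.

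The second inequality follows from (F1), since $1/e-\theta\ge1/3$. It is immediate when $\sigma(u)=0$. ∎

*Proof of Proposition 1.* Let $\tau=\log(2n)$. Call a coordinate *long* if it is standard exponential, and *short* if it is standard exponential conditioned on $[0,\tau]$. On $[0,\tau]^n$, the likelihood ratio of long to short is $(1-e^{-\tau})^n\ge1/2$.

**Part 1.** Under the short law, $v_1(\epsilon/2)\le\tau$, so the output is at most $L\tau$ with probability at least $0.9$. Under the long law this event has probability at least $0.45$. It therefore intersects the event that the output is feasible, which means at least $\log(1/\epsilon)$. Hence $L\tau\ge\log(1/\epsilon)$.

**Part 2.** Make each coordinate long independently with probability $\pi$, and let $H$ be the set of long coordinates. Given the data and the procedure's randomness, the events $\{j\in H\}$ are independent. Each has conditional probability at least $\pi/2$: this follows from the likelihood ratio if all observations of that coordinate lie in $[0,\tau]$, and the probability is one otherwise.

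Let $x$ be the output, taken to be $0$ if none is returned. Set

$$T=\log\frac{\pi^2l}{8\epsilon},\qquad B=\{j:x_j\le T\}.$$

If $|B|\ge\pi l$, a Chernoff bound gives $|B\cap H|\ge\pi^2l/4$, except with conditional probability $e^{-\pi^2l/16}\le e^{-4}$. In that case

$$V(x)\ge1-(1-e^{-T})^{\pi^2l/4}\ge1-e^{-2\epsilon}>\epsilon.$$

Also, $|H|\le2\pi l$ except with probability $e^{-\pi l/3}\le e^{-4}$.

Therefore, with probability at least $0.9-2e^{-4}>0$, the procedure succeeds, $|B|<\pi l$ and $|H|\le2\pi l$. On this event its cost is at least $(1-\pi)lT$. On the other hand, assigning $\tau$ to short coordinates and $\log(2l/\epsilon)$ to long ones shows that

$$v_1(\epsilon/2)\le l\tau+2\pi l\log(2l/\epsilon).$$

Dividing gives the result. ∎

The same proof gives the distribution-free bound quoted in Section 4.3. For $l\ge256n$, take $\pi=8\sqrt{n/l}$. Let short coordinates be zero and long coordinates be Bernoulli with mean $8\epsilon/(\pi^2l)\le1/(2n)$, and use $B=\{j:x_j<1\}$. The ratio is then at least $(1-\pi)/(2\pi)\ge\sqrt{l/n}/32$.

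*Proof of Proposition 2.* **The program.** Let $\xi=(\xi^1,\dots,\xi^l)$ with $\xi^j\in\mathbb R^r$. The decisions are $s_j\ge0$ and $y_j\in\mathbb R^{r-1}$ with $\|y_j\|_2\le1$. The cost is $\sum_js_j$, and row $j$ is $(1,y_j)'\xi^j\le s_j$.

**The distributions.** Put $\tau=\sqrt{2\log(3000n/r)}\ge4$, and define the convex function

$$\psi(t)=\begin{cases}t^2/2,&|t|\le\tau,\\ \tau|t|-\tau^2/2,&|t|>\tau.\end{cases}$$

Its normalizer $Z_\psi=\int e^{-\psi}$ lies in $[\sqrt{2\pi},3]$.

For $w\in\{\pm(r-1)^{-1/2}\}^{r-1}$, extend the vectors $e_\pm=(1,\pm w)/\sqrt2$ to an orthonormal basis. Let $Q_w$ have independent coordinates in this basis, as follows:

- the $e_+$ coordinate has density $e^{-\psi}/Z_\psi$;
- the $e_-$ coordinate is standard normal conditioned on $[-\tau,\tau]$;
- the remaining coordinates are standard normal.

Then $Q_w$ is symmetric and log-concave.

Relative to a standard normal, the Kullback–Leibler divergence of the $e_+$ coordinate is at most

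$$\tfrac12E(|e_+'\xi^j|-\tau)_+^2=\frac{2e^{-\tau^2/2}}{Z_\psi\tau^3}\le e^{-\tau^2/2}.$$

That of the $e_-$ coordinate is at most $-\log(1-e^{-\tau^2/2})\le2e^{-\tau^2/2}$. Hence

$$n\,\mathrm{KL}\big(Q_w\,\|\,N(0,I)\big)\le r/1000.$$

Draw $w_1,\dots,w_l$ independently and uniformly, and let $P=\prod_jQ_{w_j}$. The choice $y_j=-w_j$, $s_j=\sqrt2L\tau$ is never violated under inflation $L$. Thus

$$v_L((1-\eta)\epsilon)\le\sqrt2L\tau l.\tag{EC.1}$$

**Most directions are not found.** Suppose a procedure attains factor $L$. Say that it *finds* row $j$ if its output satisfies $y_j'w_j<-1/2$.

If the observations of block $j$ were replaced by standard Gaussians, the output would be independent of $w_j$. Hoeffding's inequality would then bound the probability of finding row $j$ by $e^{-(r-1)/8}$. The divergence between the original and modified experiments is at most $r/1000$. By (F5), the true probability of finding row $j$ is at most

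$$\frac{8(r/1000+\log2)}{r-1}\le\frac1{10}.$$

By Markov's inequality, with probability at least $0.7$ the procedure succeeds and at least $l/2$ rows are not found. Fix such an outcome.

**Rows that are not found are expensive.** For such a row, $(1,y_j)'e_+\ge1/(2\sqrt2)>1/3$. The contribution of the other basis coordinates is symmetric and independent of $e_+'\xi^j$. Using $\psi(t)\le\tau|t|$, the violation probability $V_j$ of the row satisfies

$$V_j\ge\tfrac12P(e_+'\xi^j>3s_j)\ge\frac{e^{-3\tau s_j}}{6\tau}.$$

Feasibility and independence of the blocks give $\sum_jV_j\le-\log(1-\epsilon)\le2\epsilon$. So at most $l/4$ rows have $V_j>8\epsilon/l$. At least $l/4$ rows therefore satisfy

$$3\tau s_j\ge\log\frac{l}{48\tau\epsilon}.$$

Comparing with (EC.1) yields $17\tau^2L\ge\log(l/\epsilon)-\log(48\tau)$. Since $\log(48\tau)\le\tau^2\le\tau^2L$, we obtain $L\ge\log(l/\epsilon)/(18\tau^2)$. ∎

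## EC.2. Missing Proofs in Section 3

*Proof of Theorem 3.* **Feasibility.** Work on the events of Lemma 2, and let $(x,z)$ be feasible for (14). Put $t_0=1-p_1$ and

$$s_j(t)=\max\{\zeta_{ij}:z_i>t\},\qquad\bar s_j=\frac1{t_0}\int_0^{t_0}s_j(t)\,dt\le\frac{H_j(z)}{1-p}.$$

Fix $J$ with $|J|\le k$, and let

$$F(s)=P\big(u_j'(\xi-\hat\mu)\le s_j\ \ \forall j\in J\big),\qquad g(t)=1-F(s(t)).$$

The function $g$ is nondecreasing. Every observation with $z_i>t$ satisfies the thresholds $s(t)$, so (9) gives

$$g(t)\le\frac1n\#\{i:z_i\le t\}+\sqrt{k\gamma g(t)}.$$

The first term integrates to $1-\frac1n\sum_iz_i\le p_0$. By Jensen's inequality and (10), $\int_0^1g\le p_1$. Monotonicity then gives

$$\int_0^{t_0}g\le p_1\big(1-g(t_0)\big).$$

It follows that

$$\int_0^{t_0}\frac{g(t)}{1-g(t)}\,dt\le p_1.$$

This also holds when $g(t_0)=1$, because $g$ then vanishes almost everywhere on $(0,t_0)$.

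By (2), $F$ is log-concave, so $1/F$ is convex. Therefore

$$\frac1{F(\bar s)}\le\frac1{t_0}\int_0^{t_0}\frac{dt}{1-g(t)}\le1+\frac{p_1}{t_0}=\frac1{1-p_1}.$$

The vector $\bar s$ does not depend on $J$. So Lemma 1 applies with $\nu=\hat\mu$, thresholds $\bar s$ and $\bar p=p_1$. Since $b_j(x)\ge u_j'\hat\mu+\lambda\bar s_j$, inequality (11) gives $V(x)\le(1-\eta/3)\epsilon$.

**Cost.** Repeat the cost argument of Theorem 1 with $\lambda/(1-p)$ in place of $\lambda$, and take $z_i=\mathbf 1\{\xi_i\in G\}$. By (12), for $\xi_i\in G$,

$$u_j'\hat\mu+\frac\lambda{1-p}u_j'(\xi_i-\hat\mu)\le b_j(x^\circ).$$

Also $u_j'\hat\mu\le b_j(x^\circ)$, because $h_j\ge\sigma(u_j)/4\ge\theta\sigma(u_j)$. For this $z$, $H_j(z)=\max\{\zeta_{ij}:\xi_i\in G\}$. Hence $(x^\circ,z)$ is feasible for (14). ∎

*Proof of Theorem 4.* **Feasibility.** By Markov's inequality, $P_n(T(\tilde x,\xi)>1+\beta)\le p_0$. Thus $\hat x_0$ satisfies the constraint of (5) with $\hat\mu$ replaced by $0$. Since $P(a_j(\hat x_0)'\xi\ge0)=1$, the feasibility argument of Theorem 1 applies with $\nu=0$.

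**Profit.** Let $x^\circ$ be optimal at tolerance $\epsilon^\circ=(1-\eta)\epsilon$, and put $Y=(T(x^\circ,\xi)-1)_+/\beta$. Applying (F2) to the set $\{\xi:\max_j|a_j(x^\circ)'\xi|\le1\}$ gives

$$P(Y>y)\le\epsilon^\circ e^{-y},\qquad y\ge0.$$

Hence $Ee^{tY}\le\exp(\epsilon^\circ t/(1-t))$ for $0<t<1$. For $t=\eta/8$ we have $\epsilon^\circ/(1-t)\le(1-7\eta/8)p$, so

$$\Pr\Big(\sum_iY_i>np_0\Big)\le e^{-np\eta^2/64}\le e^{-n\gamma/4}\le\delta/3.$$

Outside this event $x^\circ$ is feasible for (15), and $c'\tilde x\ge c'x^\circ$. ∎

*Proof of Theorem 5.* The condition $Nq<\rho$ implies $p=\epsilon$. By the Chernoff bound used in Theorem 1, an optimal solution of the benchmark is feasible for the modified (5), except with probability $\delta/3$. This proves the cost bound.

For feasibility, work on the event (9) and let $x$ be feasible for the modified (5). Put

$$u_j=a_j(x),\qquad s_j=b_j(x)/\lambda_M,\qquad A_j(t)=\{u_j'\xi>ts_j\}.$$

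Let $P'$ be the approximating mixture. By (9) and (10), every union of at most $k$ sets $A_j(1)$ has $P'$-probability at most $p_1+\rho\le p$. In particular $s_j\ge0$. The greedy construction behind (8) does not use log-concavity. It gives a polyhedron $K$ with

$$P'(K^c)\le p_1+\rho,\qquad P'(K\cap A_j(1))\le p/k\le q\quad\text{for all }j.\tag{EC.2}$$

**Lifting to log-concave measures.** We use the gamma representation familiar from the $t$ distribution. For a component with density $W^{-(m+1)}$, let $Z$ given $\xi$ be gamma with shape $m+1$ and rate $W(\xi)$, and put $Y=Z\xi$. Then $(Y,Z)$ has density

$$\frac1{m!}\exp\big(-zW(y/z)\big),\qquad z>0.$$

This is log-concave, because the perspective of a convex function is convex.

Let $z_0$ be the median of $Z$. The survival function of $Z$ is log-concave and equals one at zero, so

$$\Pr(Z<\rho z_0)\le1-2^{-\rho}\le\rho,\qquad\Pr(Z\ge z_0/\rho)\le2^{-1/\rho}\le\rho.$$

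Cover $[\rho z_0,z_0/\rho)$ by $N/M$ consecutive intervals of the form $[z,\chi z)$. For each component and interval, restrict the law of $(Y,Z)$ to the convex set

$$\{Z\in[z,\chi z),\ Y/Z\in K\},$$

and multiply by the mixture weight. This gives at most $N$ finite measures, each satisfying (2). Discard those of total mass below $\rho/N$, which loses mass at most $\rho$.

**Extrapolating within each piece.** Let $Q$ be a retained measure with interval $[z,\chi z)$, and put $\lambda_0=\lambda_M/\chi\ge1$. Regard $A_j(t)$ as an event for $\xi=Y/Z$. Up to $Q$-null sets,

$$A_j(\lambda_M)\subset\{u_j'Y>\lambda_0\chi zs_j\},\qquad\{u_j'Y>\chi zs_j\}\subset A_j(1).$$

Moreover, $\{u_j'Y\ge0\}$ carries the whole mass of $Q$. Applying (2) to these parallel halfspaces gives

$$Q(A_j(\lambda_M))\le Q(A_j(1))^{\lambda_0}(N/\rho)^{\lambda_0-1}.$$

By (EC.2), the numbers $Q(A_j(1))$ sum over $Q$ to at most $q$. Summing over the retained measures and over $j$ therefore gives at most

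$$l\,q^{\lambda_0}(N/\rho)^{\lambda_0-1}\le l\rho\,(Nq/\rho)^{\lambda_0}\le\rho.$$

Adding the mass of $K^c$, the two tails of $Z$ and the discarded measures, we get

$$P'\Big(\bigcup_jA_j(\lambda_M)\Big)\le(p_1+\rho)+2\rho+\rho+\rho=p_1+5\rho.$$

Returning to $P$ gives $V(x)\le p_1+6\rho=(1-\eta/3)\epsilon$. ∎

## EC.3. Existing Results Used

Log-concavity is preserved by linear images, products and conditioning on convex sets (Prékopa 1973). We also use the following facts.

**(F1)** (Lovász and Vempala 2007, Section 5.) A log-concave real random variable $Y$ with mean zero and variance one has density at most one. It satisfies $\Pr(Y\ge0)\ge1/e$ and $\Pr(|Y|>t)\le e^{1-t}$ for $t\ge0$.

**(F2)** (Borell 1974, Lemma 3.1.) If $P$ is log-concave and $A$ is a symmetric convex set with $P(A)>1/2$, then for $t\ge1$,

$$P\big((tA)^c\big)\le P(A^c)\left(\frac{P(A^c)}{P(A)}\right)^{(t-1)/2}.$$

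**(F3)** (Vapnik–Chervonenkis relative deviation; Boucheron et al. 2005, Theorem 5.1.) Suppose a class of sets induces at most $\mathcal S$ patterns on any $2n$ points. With probability at least $1-\delta$, every $A$ in the class satisfies

$$P(A)-P_n(A)\le2\sqrt{P(A)\,\frac{\log\mathcal S+\log(4/\delta)}n}.$$

**(F4)** (Chernoff bound.) A binomial proportion with $n$ trials and mean $a$ is at least $b>a$, or at most $b<a$, with probability at most

$$\exp\left(-\frac{n(a-b)^2}{2\max\{a,b\}}\right).$$

**(F5)** (Data processing inequality.) For probability measures $\Pi,\Pi'$ and an event $E$,

$$\Pi(E)\log\frac1{\Pi'(E)}\le\mathrm{KL}(\Pi\,\|\,\Pi')+\log2.$$
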